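# A Short Proof of the Optimality of KL-UCB with Two-Level Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a panoramic scene is streamed over a wireless link, a frame is useful only if it covers the viewport and also gets through the channel. The sender observes these two outcomes separately. Gupta, Chen, Li and Srikant proposed a variant of KL-UCB for the resulting bandit problem, and their main theorem states that its regret is asymptotically optimal. We give a short, self-contained proof for the unmodified algorithm and all parameter values. The upper bound needs one expectation, which is bounded by counting the possible values of an empirical mean. The rest is deterministic, uses no tail inequality, and never solves the optimization problem that defines the optimal constant. The proof also closes a gap in the original argument and includes the lower bound, whose proof was omitted there.**

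## I. Introduction

A headset shows only a small part of a panoramic scene, so an access point can save bandwidth by sending just a region around the predicted viewport. A wider region is more likely to contain the true viewport and less likely to arrive in time. Gupta, Chen, Li and Srikant [1] model this choice as a multi-armed bandit (MAB) problem with *two-level feedback*: each play reveals two independent Bernoulli outcomes, and the reward is their product. Their main result [1, Theorem 1] is that a two-dimensional Kullback-Leibler Upper Confidence Bound (KL-UCB) algorithm attains the best possible coefficient of $\log n$ in the regret. Later work [2] studies a different model, in which one of the two outcomes is observed for all arms.

The analysis in [1], the only one of this theorem that we know, rests on three lemmas. The first is a list of perturbation estimates for a constrained divergence minimization. The other two are concentration arguments, one for the optimal arm and one for the sub-optimal arms. The main proof then treats boundary parameters separately. The proofs of the first lemma and of the lower bound are omitted, and one step does not follow as written (see Remark 1).

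Regret lower bounds of this kind go back to [3], [4]. For single Bernoulli feedback, KL-UCB [5] has short analyses in [6, Chapter 10] and in Honda's note [7], which builds on [8]. Both use separate tail estimates for the two kinds of arm, together with the monotonicity of the divergence on a line. For finitely supported rewards, Maillard, Munos and Stoltz [9] combine the method of types, a Sanov inequality for convex sets, and several regularity lemmas. Recent general results concern other algorithms: [10] enlarges the exploration term and assumes two concentration inequalities, and [11] uses pairwise tests with forced exploration.

Our proof borrows several ideas. Bounding the duration of underestimation by a sum of exponentiated divergences comes from [7], [8]. Counting types is classical [12] and is applied to bandits in [9], whose Lemma 7 is the analogue of part 1 of our Lemma 1. Controlling all deviations by one random variable is familiar from best-arm identification [13]. The contributions of this paper are the following:

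1) We show that a single sum of exponentiated divergences controls the optimal and the sub-optimal arms together. This replaces both concentration arguments and bounds the number of sub-optimal plays on each sample path (see Section IV).
2) We replace the perturbation estimates of [1] by one convex combination and one compactness argument. Neither needs special treatment of boundary parameters (see Section IV).
3) We include a short proof of the lower bound. It is the change-of-measure argument of [14], with Jensen's inequality in place of data processing, and we claim no novelty for it (see Section III).

## II. Problem Formulation

There are $K$ arms, one for each transmission rate. An *instance* assigns to each arm $i$ an arbitrary pair $\theta_i=(\alpha_i,\beta_i)\in[0,1]^2$ of prediction and transmission probabilities. Playing arm $i$ reveals $X\sim \mathrm{Ber}(\alpha_i)$ and $Y\sim \mathrm{Ber}(\beta_i)$, independent of each other and of the past, and earns $XY$. As usual, we realize this by giving each arm an infinite i.i.d. sequence of outcome pairs, the $s$-th of which is revealed at its $s$-th play. Let $\hat\theta_{i,s}$ be the average of the first $s$ pairs of arm $i$.

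Let $d(a,b)\triangleq a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, where $0\log\frac0b=0$ and $a\log\frac a0=\infty$ for $a>0$. For $z,w\in[0,1]^2$, define
$$
\mu(w)\triangleq w_1w_2,\qquad D(z,w)\triangleq d(z_1,w_1)+d(z_2,w_2).
$$
The function $D(z,\cdot)$ is convex, vanishes at $z$, and is continuous as a map into $[0,\infty]$. Also, $D$ is jointly lower semicontinuous, because $d$ is continuous except at $(0,0)$ and $(1,1)$, where it takes its minimum value $0$. Finally,
$$
|\mu(z)-\mu(w)|\le\|z-w\|_1\le\sqrt{D(z,w)},\tag{1}
$$
where the second step uses Pinsker's inequality $d(a,b)\ge2(a-b)^2$ and $(u+v)^2\le 2u^2+2v^2$.

Fix an arm $i^*$ maximizing $\mu(\theta_i)$, and let $\mu^*\triangleq\mu(\theta_{i^*})$ and $\Delta_k\triangleq\mu^*-\mu(\theta_k)$. If $T_k(n)$ counts the plays of arm $k$ in the first $n$ slots, the regret is
$$
R(n)=\sum_{k:\Delta_k>0}\Delta_k\,\mathbb E[T_k(n)].\tag{2}
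$$
An algorithm is *uniformly good* if $R(n)=o(n^\delta)$ for every instance and every $\delta\in(0,1)$. For a sub-optimal arm $k$, let
$$
I_k\triangleq\min_{w:\ \mu(w)\ge\mu^*}D(\theta_k,w)
=\min_{\substack{0\le x,y\le1\\ xy\ge\alpha_{i^*}\beta_{i^*}}}d(\alpha_k,x)+d(\beta_k,y).
$$
By (1), $I_k\ge\Delta_k^2>0$. We allow $I_k=\infty$, with $1/\infty=0$.

## III. Algorithm and Main Result

In this section, we recall the algorithm of [1], state its optimality theorem, and prove the lower bound. Let $f(t)\triangleq1+t\log^2t$. For $z\in[0,1]^2$ and $\rho\ge0$, let
$$
U(z,\rho)\triangleq\max\{\mu(w):\ w\in[0,1]^2,\ D(z,w)\le\rho\}.
$$

> **Algorithm 1: KL-UCB with two-level feedback [1, Algorithm 2]**
>
> - In slots $1,\dots,K$, play every arm once.
> - In slot $t>K$, play any arm $i$ with the largest index
> $$U\Big(\hat\theta_{i,s},\frac{\log f(t)}{s}\Big),\qquad\text{where } s=T_i(t-1).$$

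The definition in [1] also requires $w_1\ge z_1$ and $w_2\ge z_2$. This gives the same index, since raising a coordinate $w_j<z_j$ to $z_j$ neither increases $D(z,w)$ nor decreases $\mu(w)$.

**Theorem 1** ([1, Theorem 1])**.** *On every instance, every uniformly good algorithm satisfies*
$$
\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k},\tag{3}
$$
*and Algorithm 1 satisfies*
$$
\lim_{n\to\infty}\frac{R(n)}{\log n}=\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}.\tag{4}
$$

*Proof:* For (3), it suffices by (2) to show that $\liminf_n\mathbb E[T_k(n)]/\log n\ge1/I_k$ for each sub-optimal arm $k$. If $\mu^*=1$, then $I_k=D(\theta_k,(1,1))=\infty$ and there is nothing to prove. Otherwise, take $w\in(0,1)^2$ with $\mu(w)>\mu^*$. Let primes refer to the instance in which $\theta_k$ is replaced by $w$. In that instance, $k$ is the only optimal arm.

Let $H$ be the history of arms and outcomes through slot $n$, and let $L\triangleq\log(\mathbb P(H)/\mathbb P'(H))$. All factors in this ratio cancel except those for the outcomes of arm $k$, and each play of $k$ adds a term of conditional mean $D(\theta_k,w)$ to $L$. Hence $\mathbb E[L]=D(\theta_k,w)\,\mathbb E[T_k(n)]$. With $W\triangleq n+1-T_k(n)$,
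$$
\begin{aligned}
\log\mathbb E'[W]&\overset{(a)}{\ge}\log\mathbb E[We^{-L}]
\overset{(b)}{\ge}\mathbb E[\log W]-\mathbb E[L]\\
&\overset{(c)}{\ge}\Big(1-\frac{\mathbb E[T_k(n)]}{n}\Big)\log(n+1)-D(\theta_k,w)\,\mathbb E[T_k(n)],
\end{aligned}
$$
where (a) discards the histories of $\mathbb P$-probability zero, (b) is Jensen's inequality, and (c) bounds the logarithm on $[1,n+1]$ from below by its chord.

Uniform goodness on the original instance gives $\mathbb E[T_k(n)]=o(n)$. On the modified instance it gives $1\le\mathbb E'[W]=o(n^\delta)$ for every $\delta\in(0,1)$, so $\log \mathbb E'[W]=o(\log n)$. Therefore
$$
\liminf_{n\to\infty}\frac{\mathbb E[T_k(n)]}{\log n}\ge\frac1{D(\theta_k,w)}.
$$
The admissible points $w$ are dense in $\{w\in[0,1]^2:\mu(w)\ge\mu^*\}$, and $D(\theta_k,\cdot)$ is continuous. Letting $D(\theta_k,w)\to I_k$ proves (3).

Theorem 2 in Section IV gives the matching upper bound for Algorithm 1 on every instance. In particular, that algorithm is uniformly good, so (3) applies to it and (4) follows. ∎

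## IV. Performance Analysis of KL-UCB with Two-Level Feedback

In this section, we prove the upper bound. We begin with two deterministic properties of the index.

**Lemma 1.** *(Perturbing the index)*

1) *Let $\rho\ge0$ and $\epsilon>0$. If $D(z,\theta)\le\rho+\epsilon^2$, then $U(z,\rho)\ge\mu(\theta)-\epsilon$.*
2) *Let $k$ be sub-optimal and $0<\rho<I_k$. There is an $\epsilon\in(0,1)$ such that $D(z,\theta_k)\le2\epsilon^2$ implies $U(z,\rho)<\mu^*-\epsilon$.*

*Proof.* 1) Let $\lambda=\epsilon^2/(\rho+\epsilon^2)$ and $w=\lambda z+(1-\lambda)\theta$. By convexity, $D(z,w)\le(1-\lambda)D(z,\theta)\le\rho$, so $U(z,\rho)\ge\mu(w)$. By (1),
$$
\mu(\theta)-\mu(w)\le\lambda\|z-\theta\|_1\le\lambda\sqrt{\rho+\epsilon^2}\le\epsilon .
$$

2) Otherwise, there are $\epsilon_m\to0$ and points $z_m,w_m\in[0,1]^2$ with
$$
D(z_m,\theta_k)\le2\epsilon_m^2,\qquad D(z_m,w_m)\le\rho,\qquad\mu(w_m)\ge\mu^*-\epsilon_m .
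$$
Then $z_m\to\theta_k$ by (1). Any limit point $w$ of $(w_m)$ has $\mu(w)\ge\mu^*$ and, by lower semicontinuity, $D(\theta_k,w)\le\rho<I_k$. This contradicts the definition of $I_k$. □

**Theorem 2.** *On every instance, Algorithm 1 satisfies*
$$
\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}.
$$

The next lemma is the only probabilistic step in the proof of Theorem 2.

**Lemma 2.** *(Controlling all estimates at once) For every $\epsilon>0$, there is a random variable $\tau\ge\epsilon^{-4}$ with $\mathbb E[\tau]<\infty$ such that*
$$
D(\hat\theta_{i,s},\theta_i)\le\epsilon^2+\frac{\log\tau}{s}\qquad\text{for all arms } i \text{ and all } s\ge1.\tag{5}
$$

*Proof.* Let
$$
\tau\triangleq\epsilon^{-4}+\sum_{i=1}^K\sum_{s=1}^\infty\exp\big(sD(\hat\theta_{i,s},\theta_i)-s\epsilon^2\big).
$$
Each summand is at most $\tau$, which is (5).

A sequence of $s$ outcome pairs with average $z$ is exactly $e^{-sD(z,\theta_i)}$ times as likely under the parameter $\theta_i$ as under the parameter $z$. Summing over such sequences gives $\mathbb P(\hat\theta_{i,s}=z)\le e^{-sD(z,\theta_i)}$. Thus each of the at most $(s+1)^2$ possible values of $\hat\theta_{i,s}$ contributes at most $1$ to $\mathbb E[\exp(sD(\hat\theta_{i,s},\theta_i))]$, and
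$$
\mathbb E[\tau]\le\epsilon^{-4}+K\sum_{s=1}^\infty(s+1)^2e^{-s\epsilon^2}<\infty.\qquad\square
$$

*Proof of Theorem 2:* Fix a sub-optimal arm $k$ and $0<\rho<I_k$. Take $\epsilon$ from part 2 of Lemma 1, and then $\tau$ from Lemma 2. We claim that, for all $n$,
$$
T_k(n)\le1+\max\Big\{\tau,\ \frac{\log f(n)}{\rho}\Big\}.\tag{6}
$$
Consider a slot $t\le n$ in which $s=T_k(t-1)$ is already at least this maximum. It suffices to show that arm $k$ is not played in this slot. Since $t>s\ge\tau>1$, the initialization is over and $t\ge3$. Hence $f(t)\ge t>\tau$.

- *The optimal arm.* Let $m=T_{i^*}(t-1)$. By (5), $D(\hat\theta_{i^*,m},\theta_{i^*})\le\epsilon^2+\frac{\log f(t)}{m}$. By part 1 of Lemma 1, the index of $i^*$ is at least $\mu^*-\epsilon$.
- *Arm $k$.* We have $\frac{\log\tau}{s}\le\frac{\log\tau}{\tau}\le\tau^{-1/2}\le\epsilon^2$, so (5) gives $D(\hat\theta_{k,s},\theta_k)\le2\epsilon^2$. Since $\frac{\log f(t)}{s}\le\rho$, the index of $k$ is at most $U(\hat\theta_{k,s},\rho)$. By part 2 of Lemma 1, this is less than $\mu^*-\epsilon$.

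So arm $k$ is not played, which proves (6). Taking expectations gives
$$
\mathbb E[T_k(n)]\le1+\mathbb E[\tau]+\frac{\log f(n)}{\rho}.
$$
Since $\mathbb E[\tau]$ is finite and does not depend on $n$, and $\log f(n)/\log n\to1$, we get $\limsup_n\mathbb E[T_k(n)]/\log n\le1/\rho$. Letting $\rho\uparrow I_k$ and using (2) completes the proof. ∎

**Remark 1.** *In [1, Lemma 2], the divergences $d^+(\hat\alpha_s,\alpha-\epsilon)$ and $d^+(\hat\beta_s,\beta-\epsilon)$ of the optimal arm, where $d^+(a,b)=d(a,b)\mathbb 1\{a\le b\}$, are each bounded by the radius $\log f(t)/s$. Step (a) in the proof of [1, Theorem 3] then uses that the index is at least $\alpha\beta-\epsilon(\alpha+\beta)$. This does not follow, because the index constrains the sum of the two divergences. For example, take $\alpha=\beta=0.8$, $\epsilon=0.05$, empirical means $(0,0)$ and radius $\log4$. Both separate bounds hold, but the index is*
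$$
\max\{pq:(1-p)(1-q)\ge1/4\}=1/4<0.56 .
$$
*Inequality (5) controls the sum directly.*

**Remark 2.** *The proof uses only that $f$ is nondecreasing, that $f(t)\ge t$ for $t\ge3$, and that $\log f(n)/\log n\to1$. Theorem 1 therefore also holds with $f(t)=t$.*

## V. Conclusion

We proved the asymptotic optimality of the two-level KL-UCB algorithm of Gupta, Chen, Li and Srikant, allowing boundary parameters, several optimal arms and arbitrary tie-breaking. One integrable random variable bounds every estimation error. Given that variable, convexity keeps the index of the optimal arm high, and compactness keeps the index of a well-sampled sub-optimal arm low.
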